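# The Cost of Bayesian Rationalization with Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how misspecified an agent's model must be for her beliefs to be Bayesian, when the beliefs are elicited after every subset of $n$ finitely valued signals. The cost of a rationalization is the largest ratio of a true to a subjective signal probability. Among updating rules whose beliefs lie within a factor $K$ of one another, the worst-case cost is $K$ with one signal and $K^n$ when signals are revealed in a fixed order. With all subsets, I compute it exactly and show that it grows like $n!$, up to an exponential factor. Factorial growth also holds, with an explicit rate, for random rules with beliefs bounded away from zero on a finite state space. It holds as well for a Bayesian in the standard two-urn experiment who rounds her posterior to a whole percentage between 1 and 99. In that experiment, a rule based on the net signal count that never reaches certainty has at most exponential cost if and only if its odds are a ratio of Laplace transforms of compactly supported measures.

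## 1 Introduction

An economist who sees beliefs that violate Bayes' rule can blame either the agent's updating or her model of the signals. Molavi (2021) shows that belief data can rarely tell these explanations apart. A prior and a distribution of posteriors have a Bayesian explanation whenever the mean posterior is at most a constant $c$ times the prior. His construction lets the agent expect a signal that never occurs, and she underestimates each signal that does occur by the same factor $c$. If all reported probabilities of a binary event lie between 0.4 and 0.6, then $c=1.5$ suffices. Thus a modest error in the model can replace an arbitrary pattern of errors in updating.

This paper asks how far that conclusion extends when there are $n$ sources of information. The analyst reveals the signals of a subset of the sources and elicits a posterior. One subjective model must explain the answers for all subsets. I call the least possible value of Molavi's constant the *cost* of the updating rule. Exponential growth is the natural benchmark, since it is the most that a bounded error on each signal can produce.

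The main result is that a rationalization continues to exist but this benchmark cannot be met. Among rules whose beliefs lie within a factor $K>1$ of one another, the largest cost is exactly
$$
\Gamma_n=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j(2j+1)^n,\qquad \varepsilon=\frac{K-1}{K+1},
$$
which is $n!$ up to an exponential factor. With ten sources and beliefs between 0.4 and 0.6, it is about 35 million. The corresponding figure for a fixed order of revelation is about 58. The lower bound has a direct meaning: the agent must assign probability at most $1/\Gamma_n$ to the *entire set* of signal profiles that can occur.

The extremal rule is artificial, so I prove three results on how common the phenomenon is. First, suppose posteriors on a finite state space are drawn independently across histories from a nondegenerate distribution supported away from the boundary. The cost is then factorial with high probability, and I find its exact exponential correction. Second, with two states and two signals, I characterize the interior rules based on the net signal count whose cost is at most exponential. They are the rules of a Bayesian who is unsure how strong the signals are. Third, a monotone rule of this kind with finitely many values, and at least four, has factorial cost. Rounded Bayesian updating is an example.

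A last result concerns the size of the experiment. For fixed $K$ and $n<N\le2^n$, the largest cost per signal that an analyst can uncover with $N$ subsets is of order $\log(2N/n)$.

The closest work is Molavi (2021) and its revision, Molavi (2025). The domination condition for a single posterior goes back to Diaconis and Zabell (1982). I take from Shmaya and Yariv (2016) the idea of revealing part of a signal vector to a subject who infers nothing from the choice of what is revealed. They ask whether a rationalization exists when the subject's model is confined to signals that can occur. Bohren and Hauser (2024) characterize when an updating rule and a forecast are jointly represented by a misspecified model. Noor and Yang (2026) discipline the model by requiring that it express distrust of a stated experiment. These papers concern the existence or form of a rationalization. The present paper bounds the error of every rationalization as the number of signals grows.

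Two tools come from the theory of point processes. Ambartzumian and Sukiasian (1991) use inclusion–exclusion to realize prescribed correlations at low density. Kuna, Lebowitz, and Speer (2007) extend their method and describe the thinning argument used below. Here only ratios of probabilities across states are prescribed, and the lower bounds must cover every choice of their levels.

## 2 Setup

This section describes the experiment and defines the cost of an updating rule.

### 2.1 The Environment

The state $x$ belongs to a separable metric space $X$. There are $n$ sources, indexed by $[n]=\{1,\dots,n\}$. Their signals are i.i.d. with a distribution $\mathbb P$ that has full support on a finite set $\Sigma$. The agent may also entertain signals outside $\Sigma$. Merging these into one signal $\ominus$ affects nothing below, so I let $S=\Sigma\cup\{\ominus\}$.

A *history* $h=(s_i)_{i\in A}$ consists of a set $A\subseteq[n]$ and a signal $s_i\in\Sigma$ for each $i\in A$. Its size is $|h|=|A|$, and it is *complete* if $|h|=n$. I write $h\subseteq h'$ if $h'$ extends $h$. Let $\mathbb P(h)=\prod_{i\in A}\mathbb P(s_i)$ and, for $h\subseteq h'$, let $\mathbb P(h'|h)=\mathbb P(h')/\mathbb P(h)$.

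I identify a history with the profile in $S^n$ obtained by writing $\ominus$ outside $A$. The event that the sources in $A$ emit the signals listed in $h$ is then $[h]=\{h':h'\supseteq h\}$.

An *updating rule* $\varphi$ assigns a belief $\varphi_h\in\Delta(X)$ to every history, with $\varphi_\emptyset$ the prior. The analyst learns the rule by randomly assigning subsets to a large population of identical agents. The rule is *$K$-bounded* if $\varphi_h(D)\le K\varphi_{h'}(D)$ for all histories $h,h'$ and all measurable $D\subseteq X$. On a finite state space, every rule with full-support beliefs is $K$-bounded for some $K$.

### 2.2 The Cost of a Rule

**Definition 1.** A subjective distribution $\mathbb Q\in\Delta(X\times S^n)$, with signal marginal $\mathbb Q_S$, *rationalizes* $\varphi$ if $\mathbb Q_S([h])>0$ and
$$
\mathbb Q(D\times[h])=\varphi_h(D)\,\mathbb Q_S([h])\tag{1}
$$
for every history $h$ and measurable $D$. The *cost* $c(\varphi)$ is the infimum of the constants $c$ such that $\mathbb P^n\le c\,\mathbb Q_S$ for some $\mathbb Q$ that rationalizes $\varphi$.

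The inequality $\mathbb P^n\le c\,\mathbb Q_S$ is Molavi's uniform absolute continuity. For $n=1$, the proof of his main theorem shows that $c(\varphi)$ is the least $c$ for which the mean posterior is at most $c\varphi_\emptyset$.

The definition imposes no independence or symmetry on $\mathbb Q$. If a rationalization gives each signal in $\Sigma$ conditional probability at least $\delta$ after every history, then $c(\varphi)\le\delta^{-n}$. A superexponential lower bound therefore excludes all such models for large $n$.

Two averages appear in the proofs. For a function $f$ of histories and $m=n-|h|$, let
$$
\mathsf E_k^{\uparrow}f(h)=\binom mk^{-1}\sum_{\substack{h'\supseteq h\\|h'|=|h|+k}}\mathbb P(h'|h)f_{h'},
\qquad
\mathsf E_k^{\downarrow}f(h)=\binom{|h|}k^{-1}\sum_{\substack{h'\subseteq h\\|h'|=|h|-k}}f_{h'}.
$$
Lemma 1 of the appendix gives a way to construct rationalizations. Suppose positive weights $w_h$ are at least one on complete histories, and
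$$
p_h\equiv\sum_{k=0}^{m}(-1)^k\binom mk\mathsf E_k^\uparrow(w\varphi)(h)\tag{2}
$$
is a nonnegative measure for every $h$. Then $c(\varphi)\le w_\emptyset$.

## 3 The Cost of Bayesian Rationalization

### 3.1 The Main Result

Fix $K>1$, and define $\varepsilon$ and $\Gamma_n$ as in the introduction. When $X=\{H,L\}$, the *parity rule* is given by $\varphi_h(H)=(1+(-1)^{|h|}\varepsilon)/2$. It is $K$-bounded.

**Theorem 1.** *Every $K$-bounded rule satisfies $c(\varphi)\le\Gamma_n$. Conversely, suppose $X=\{H,L\}$ and*
$$
(-1)^{|h|}\big(\varphi_h(H)-\varphi_h(L)\big)\ge\varepsilon\quad\text{for every }h.\tag{3}
$$
*Then every rationalization satisfies $\mathbb Q_S(\Sigma^n)\le1/\Gamma_n$. In particular, the parity rule has cost exactly $\Gamma_n$.*

*Proof of the upper bound.* Let $q_m^*=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j(2j)^m$, so that $q_0^*=\Gamma_0=1$. The binomial theorem and a shift of $j$ give, for $m\ge1$,
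$$
\sum_k(-1)^k\binom mk\Gamma_{m-k}=q_m^*=\varepsilon\sum_k\binom mk\Gamma_{m-k}=\varepsilon\sum_k\binom mk2^kq_{m-k}^*.\tag{4}
$$
Comparing the first and third expressions shows that
$$
\sum_{k\text{ even}}\binom mk\Gamma_{m-k}=K\sum_{k\text{ odd}}\binom mk\Gamma_{m-k}.
$$
Set $w_h=\Gamma_{n-|h|}$. Fix a measurable set $D$, and let $a=\min_h\varphi_h(D)$. Every average of the numbers $\varphi_h(D)$ lies in $[a,Ka]$. The last display therefore implies $p_h(D)\ge0$ whenever $m=n-|h|\ge1$. For complete histories, $p_h=\varphi_h$. Lemma 1 yields $c(\varphi)\le\Gamma_n$. ∎

*Proof of the lower bound.* Let $\mathbb Q$ rationalize a rule satisfying (3). Let $\xi=1$ in state $H$ and $\xi=-1$ in state $L$, and let $T=\{i:s_i\in\Sigma\}$. Define $U_m,V_m,q_m,r_m$ to be the respective averages of
$$
\mathbb Q(T\supseteq A),\qquad \mathbb E_{\mathbb Q}[\xi\mathbf 1\{T\supseteq A\}],\qquad \mathbb Q(T=A),\qquad \mathbb E_{\mathbb Q}[\xi\mathbf 1\{T=A\}]
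$$
over all sets $A$ of size $n-m$. Counting supersets and applying inclusion–exclusion give
$$
U_m=\sum_k\binom mkq_{m-k},\qquad r_m=\sum_k(-1)^k\binom mkV_{m-k}.
$$
The event $\{T\supseteq A\}$ is the disjoint union of the events $[h]$ over histories with domain $A$. Hence (1) and (3) imply $(-1)^{n-m}V_m\ge\varepsilon U_m$. All terms in the sum for $r_m$ thus have the same sign, and
$$
q_m\ge|r_m|\ge\varepsilon\sum_k\binom mkU_{m-k}=\varepsilon\sum_k\binom mk2^kq_{m-k}.
$$
By (4), the sequence $q^*$ satisfies this inequality with equality for $m\ge1$. After the $k=0$ term is moved to the left, induction gives $q_m\ge q_0q_m^*$. Therefore
$$
1=U_n\ge q_0\sum_k\binom nkq^*_{n-k}=q_0\Gamma_n.
$$
Finally, $q_0=\mathbb Q_S(\Sigma^n)$, and $\mathbb P^n\le c\,\mathbb Q_S$ requires $cq_0\ge1$. ∎

The first values are $\Gamma_1=K$, $\Gamma_2=2K^2-1$, and $\Gamma_3=6K^3-5K$. The exponential generating function is $(1-\varepsilon)e^z/(1-\varepsilon e^{2z})$. Its unique pole of least modulus is the simple pole at $\frac12\ln(1/\varepsilon)$, so
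$$
\Gamma_n\sim\frac{n!}{\sqrt{K^2-1}}\left(\frac{2}{\ln(1/\varepsilon)}\right)^{n+1}.\tag{5}
$$

**Example 1.** Let $n=K=2$. The parity rule gives $H$ probability $2/3$ after zero or two signals and probability $1/3$ after one. The proof produces the following joint distribution of the state and $T$:

| | $\{1,2\}$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |
|---|---|---|---|---|
| $H$ | $2/21$ | $0$ | $0$ | $12/21$ |
| $L$ | $1/21$ | $3/21$ | $3/21$ | $0$ |

Only the first column ever occurs, and the agent gives it probability $1/7$. Each middle column corrects the belief after one source. The last column must offset both corrections to restore the prior. Under a fixed order of revelation it would have to offset only one. This accumulation of corrections is the source of the factorial.

### 3.2 Random Rules

Let $X$ be finite, and fix a full-support prior. Let $F$ be a distribution on $\Delta(X)$ that is not a point mass and is supported on a compact subset of the interior. Choose $\delta>0$ such that the prior and all beliefs in the support of $F$ give every state probability at least $\delta$. An *$F$-random rule* has the fixed prior and draws the beliefs $\varphi_h$, $h\ne\emptyset$, independently from $F$. The rule is drawn once, and the rationalization may depend on the whole draw.

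The cost is governed by the eigenvalue problem
$$
\int g(\mu)\,\mu\,F(d\mu)=\kappa\pi,\qquad g(\mu)\equiv\max_x\frac{\pi(x)}{\mu(x)},\qquad\pi\in\Delta(X).\tag{6}
$$
A solution $(\kappa,\pi)$ exists by Brouwer's theorem. Summing over states gives $\kappa=\int g\,dF$, which exceeds one because $g(\mu)>1$ unless $\mu=\pi$. Also $\pi\ge\delta$, since $\pi$ is a weighted average of beliefs in the support.

The eigenvalue is unique. Given another solution $(\kappa',\pi')$, take the least $t$ with $\pi\le t\pi'$. The left side of (6) is monotone and homogeneous in $\pi$, so $\kappa\pi\le t\kappa'\pi'$ and hence $\kappa\le\kappa'$. The reverse inequality is symmetric. Let
$$
\lambda_F=\ln\frac{\kappa}{\kappa-1}.
$$

**Theorem 2.** *For an $F$-random rule, $(c(\varphi)/n!)^{1/n}\to1/\lambda_F$ in probability. Moreover, for every $\lambda>\lambda_F$, with probability tending to one, all rationalizations satisfy $\mathbb Q_S(\Sigma^n)\le\lambda^n/n!$.*

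Both halves of the proof use Lemma 2 of the appendix, with $n_0=\lceil n^{3/4}\rceil$. The lemma says that histories whose nearby averages are *atypical* are sparse in every neighborhood. I work on the event that its conclusion holds. Vector inequalities are coordinatewise, and $o(1)$ terms are uniform in the history.

*Proof of the upper bound.* Fix $0<\lambda<\lambda_F$, so that $\theta\equiv1-\kappa(1-e^{-\lambda})>0$. Let $Z_h=g(\varphi_h)\varphi_h$. Then $\pi\le Z_h\le1/\delta$, and $Z_h$ has mean $\kappa\pi$ for $h\neq\emptyset$.

Set $G=2e^\lambda/\delta^2$. Choose $R\ge2$ and $\eta>0$ such that $\tau\equiv\sum_{k>R}\lambda^k/k!$ satisfies $2G\tau+\eta e^\lambda<\theta\delta$. Apply Lemma 2 to $Z$ and the upward averages. Let $g_h=G$ if $h$ is atypical and $g_h=g(\varphi_h)$ otherwise. Put $Z'_h=g_h\varphi_h$, so that $Z_h\le Z'_h\le G$.

Choose $\underline\lambda\in(0,\lambda)$ with $G(e^{\underline\lambda}-1)\le\delta$. Let $\lambda_m$ equal $\underline\lambda$ for $m\le n_0$, equal $\lambda$ for $m\ge2n_0$, and be linear in between. With $m=n-|h|$, set
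$$
U_m=\frac{m!}{\lambda_1\cdots\lambda_m},\qquad w_h=U_mg_h.
$$
These weights are at least one on complete histories. Equation (2) becomes
$$
\frac{p_h}{U_m}=Z'_h+\sum_{k=1}^m(-1)^k\frac{\lambda_m\cdots\lambda_{m-k+1}}{k!}\,\mathsf E_k^\uparrow Z'(h).
$$
If $m<n_0$, the sum is at most $G(e^{\underline\lambda}-1)\le\delta$ in absolute value, so $p_h\ge0$.

Suppose $m\ge n_0$. For $1\le k\le R$, the product $\lambda_m\cdots\lambda_{m-k+1}$ equals $\lambda_m^k+o(1)$. The atypical histories have total weight at most $\sqrt n/n_0$ in the $k$th average, so $\mathsf E_k^\uparrow Z'(h)=\mathsf E_k^\uparrow Z(h)+o(1)$. If $h$ is not atypical, it follows that
$$
\frac{p_h}{U_m}\ge\pi+(e^{-\lambda_m}-1)\kappa\pi-\eta e^\lambda-2G\tau-o(1)\ge\theta\delta-\eta e^\lambda-2G\tau-o(1).
$$
If $h$ is atypical, then
$$
\frac{p_h}{U_m}\ge G\delta-\frac{e^\lambda}{\delta}-G\tau-o(1).
$$
Both bounds are positive for large $n$. Lemma 1 gives
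$$
c(\varphi)\le G\,n!\,\lambda^{-n}(\lambda/\underline\lambda)^{2n_0}=n!\,\lambda^{-n}e^{o(n)}.\qquad∎
$$

*Proof of the lower bound.* I construct conditional bets that the agent regards as fair. Together they lose little at any profile and win a factorial amount on $\Sigma^n$.

Let $x(\mu)$ be the first state attaining the maximum in (6). Define the nonnegative matrix
$$
M_{yx}=\int\mathbf 1\{x(\mu)=x\}\frac{\mu(y)}{\mu(x)}F(d\mu).
$$
Equation (6) says that $M\pi=\kappa\pi$. Since $\pi>0$, the spectral radius of $M$ is $\kappa$. By the Perron–Frobenius theorem, there is a vector $v\ge0$ with $vM=\kappa v$ and $\max_xv(x)=1$. Define
$$
Z_h(x)=\mathbf 1\{x=x(\varphi_h)\}\frac{v\cdot\varphi_h}{\varphi_h(x)}-v(x).
$$
These vectors are bounded by $1/\delta$ and satisfy $\varphi_h\cdot Z_h=0$ and $Z_h\ge-v$. For $h\ne\emptyset$, their mean is $(\kappa-1)v$.

Fix $\lambda>\lambda_F$, so that $(\kappa-1)(e^\lambda-1)>1$. Choose $\beta\in(0,\kappa-1)$, $R\ge2$, and $\theta>0$ such that, with $\tau=\sum_{k>R}\lambda^k/k!$,
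$$
\beta\sum_{k=1}^R\frac{\lambda^k}{k!}-1-\tau>\theta,\qquad\beta\sum_{k=2}^R\frac{\lambda^k}{k!}-\tau>\theta.\tag{7}
$$
Apply Lemma 2 to the downward averages, with $\eta=(\kappa-1-\beta)\min\{v(x):v(x)>0\}$. For $|h|\ge n_0$, it gives $\mathsf E_k^\downarrow Z(h)\ge\beta v$ for $2\le k\le R$. The same holds for $k=1$ unless $h$ is atypical. In coordinates where $v(x)=0$, these inequalities follow from $Z\ge-v$.

*Cancel* a history if it is atypical or arises from an atypical history by deleting one signal. Put $Z'_h=0$ for cancelled histories and $Z'_h=Z_h$ for the others. With $\gamma_j=j!/\lambda^j$ and $j=|h|$, define
$$
Y_h\equiv\sum_{h'\subseteq h}\gamma_{|h'|}Z'_{h'}=\gamma_j\sum_{k=0}^j\frac{\lambda^k}{k!}\,\mathsf E_k^\downarrow Z'(h).
$$
I claim that, for large $n$,
$$
Y_h\ge\theta\gamma_jv\quad\text{whenever }j\ge n_0.\tag{8}
$$
This is immediate in coordinates where $v(x)=0$, so consider the others. Any cancellation that affects a term with $k\le R$ is caused by one of the at most $\sqrt n$ atypical histories within distance $R+1$ of $h$. For $2\le k\le R$, each such history cancels at most $j$ of the $\binom jk$ terms, so the $k$th average changes by $o(1)$.

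If $h$ is not atypical, each atypical history cancels at most one of the $j$ terms with $k=1$. The reason is that two distinct histories share at most one immediate subhistory. That average also changes by $o(1)$. The terms with $k=0$ or $k>R$ have averages at least $-v$, so the first inequality in (7) gives (8). If $h$ is atypical, the terms with $k=0,1$ vanish, and the second inequality in (7) gives (8).

For $j<n_0$, we have $Y_h\ge-W$, where $W=e^\lambda\max_{j<n_0}\gamma_j=e^{o(n)}$. Now let $\mathbb Q$ be any rationalization, and evaluate $Y$ at the realized profile $s$ and state $x$. By (1),
$$
\mathbb E_{\mathbb Q}[Y_s(x)]=\sum_h\gamma_{|h|}\,\mathbb Q_S([h])\,\varphi_h\cdot Z'_h=0.
$$
Conditional on a complete profile $h$, the state has distribution $\varphi_h$, and $v\cdot\varphi_h\ge\delta$. Hence (8) implies $0\ge-W+\theta\delta\gamma_n\mathbb Q_S(\Sigma^n)$. Thus $\mathbb Q_S(\Sigma^n)\le e^{o(n)}\lambda^n/n!$. Since $\lambda>\lambda_F$ is arbitrary, this proves the second assertion and, with the upper bound, the first. ∎

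For instance, suppose each posterior on two states is $(1\pm\varepsilon)/2$ according to a fair coin. Then $\kappa=1/(1-\varepsilon)$ and $\lambda_F=\ln(1/\varepsilon)$. By (5), the cost per signal, $c(\varphi)^{1/n}$, is asymptotically one half of the worst case.

The next corollary applies the theorem to an agent who learns from her signals but makes errors.

**Corollary 1.** *Let $\ell(s|x)\in(0,1]$ be likelihoods on $\Sigma$, let $\varphi$ be $F$-random, and let $\tilde\varphi_h(x)$ be proportional to $\varphi_h(x)\prod_{i\in A}\ell(s_i|x)$. There is a constant $C$ such that $C^{-n}n!\le c(\tilde\varphi)\le C^nn!$ with probability tending to one.*

*Proof.* Let $\underline\ell$ be the smallest likelihood. Take a rationalization of $\varphi$. In state $x$, independently retain each signal $s\in\Sigma$ with probability $\ell(s|x)$, and otherwise replace it with $\ominus$. This multiplies $\mathbb Q(\{x\}\times[h])$ by $\prod_{i\in A}\ell(s_i|x)$. The result rationalizes $\tilde\varphi$, so $c(\tilde\varphi)\le\underline\ell^{-n}c(\varphi)$. Retention probabilities $\underline\ell/\ell(s|x)$ likewise give $c(\varphi)\le\underline\ell^{-n}c(\tilde\varphi)$. Now apply Theorem 2. ∎

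With two states, $\tilde\varphi$ is Bayes' rule with a bounded, nondegenerate i.i.d. error added to the log odds at each nonempty history. The error distribution is fixed as $n$ grows, but its support can be arbitrarily narrow.

### 3.3 Special Cases

I now turn to the two-urn experiment, in which $X=\{H,L\}$ and $\Sigma=\{+,-\}$. Let $d(h)$ be the number of plus signals in $h$ less the number of minus signals. A *counting rule* is given by $\varphi_h(H)=\psi(d(h))$ for a function $\psi:\mathbb Z\to(0,1)$. Write $c_n(\psi)$ for its cost with $n$ sources.

With a uniform prior and symmetric signals, Bayes' rule is $\psi^*(d)=1/(1+e^{-\alpha d})$ for some $\alpha>0$. Any interior distortion of the Bayesian posterior is therefore a counting rule.

**Theorem 3.** *For a counting rule, conditions A, B, and C are equivalent.*

*A. There is a constant $C$ with $c_n(\psi)\le C^n$ for all $n$.*

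*B. There is a constant $C$ with $c_n(\psi)\le C^n$ for infinitely many $n$.*

*C. There are nonzero finite positive measures $\nu_H,\nu_L$ with compact support in $\mathbb R$ such that*
$$
\frac{\psi(d)}{1-\psi(d)}=\frac{\int e^{td}\,\nu_H(dt)}{\int e^{td}\,\nu_L(dt)}\quad\text{for all }d\in\mathbb Z.
$$

*Proof.* Suppose C holds with supports in $[-T,T]$. Scale the two measures by a common factor so that together they form a distribution of $(x,t)$. Given $(x,t)$, let the signals be i.i.d., equal to $\pm$ with probability $e^{\pm t-T}/2$ and to $\ominus$ otherwise. Then
$$
\mathbb Q(\{x\}\times[h])=(e^{-T}/2)^{|h|}\int e^{td(h)}\nu_x(dt).
$$
This rationalizes the rule and shows that $c_n(\psi)\le(2e^{2T})^n$. Thus C implies A, which implies B.

Suppose B holds. After enlarging $C$, there are rationalizations with $\mathbb P^n\le C^n\mathbb Q_S$ for infinitely many $n$. Averaging over permutations of the sources preserves both properties, so take them to be symmetric. Let $u(a,b)$ be the subjective probability of $[h]$ when $h$ has $a$ pluses and $b$ minuses.

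For $k=\lfloor n/4\rfloor\ge1$, we have $u(0,0)=1$ and $u(k,k)\ge C^{-n}(\mathbb P(+)\mathbb P(-))^k$. Hence some $j<k$ satisfies $u(j+1,j+1)\ge\delta u(j,j)$, where $\delta>0$ does not depend on $n$. Condition on a history with $j$ pluses and $j$ minuses. This gives a symmetric rationalization of the same $\psi$ for at least $n/2$ sources, in which the history $(+,-)$ has probability at least $\delta$.

Along a subsequence, all finite-dimensional marginals of these models converge. The limit is a distribution on $X\times S^{\mathbb N}$ under which the signals are exchangeable given each state. By de Finetti's theorem, an infinite exchangeable sequence in a finite set is a mixture of i.i.d. sequences (Hewitt and Savage, 1955). So there are finite measures $\pi_H,\pi_L$ on $\{\theta_\pm\ge0:\theta_++\theta_-\le1\}$ such that
$$
(1-\psi(a-b))\int\theta_+^a\theta_-^b\,d\pi_H=\psi(a-b)\int\theta_+^a\theta_-^b\,d\pi_L\tag{9}
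$$
for all $a,b\ge0$. Moreover, $\int\theta_+\theta_-\,d(\pi_H+\pi_L)\ge\delta$.

Restrict these measures to the set where $\theta_+\theta_->0$, and write $\theta_\pm=ze^{\pm t}$ there. Let $\rho$ be the marginal of $z$ under their sum, which is nonzero. Disintegrating the joint measure of $(x,t,z)$ with respect to $z$ gives measures $\nu_H^z,\nu_L^z$ of combined mass one. They are supported on $|t|\le\ln(1/z)$. Hence the function
$$
f_d(z)=z^{|d|+2}\left[(1-\psi(d))\int e^{td}\nu_H^z(dt)-\psi(d)\int e^{td}\nu_L^z(dt)\right]
$$
is bounded.

Apply (9) with $a-b=d$ and $\min(a,b)=j+1$. It gives $\int z^{2j}f_d(z)\rho(dz)=0$ for every $j\ge0$. Polynomials in $z^2$ are dense in $C[0,1]$, so $f_d=0$ almost everywhere. Choose $z$ at which all $f_d$ vanish. The equation for $d=0$ shows that both $\nu_H^z$ and $\nu_L^z$ are nonzero, and they satisfy C. ∎

Grether's (1980) rule, which raises the likelihood ratio to a power, satisfies C with point masses. A fixed weighted average of the prior and the Bayesian posterior satisfies it with two-point measures. Smoothness and monotonicity are not enough, as Prelec's (1998) weighting function shows.

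**Corollary 2.** *If $\psi(d)=\exp(-(-\ln\psi^*(d))^\gamma)$ with $0<\gamma<1$, then $c_n(\psi)^{1/n}\to\infty$.*

*Proof.* Otherwise, Theorem 3 gives $\psi=\Lambda_H/\Lambda$ on $\mathbb Z$, where $\Lambda_H$ and $\Lambda$ are nonzero entire functions that are $O(e^{T|\operatorname{Re}z|})$ for some $T$.

The function $\ln(1+y)/y$ is holomorphic and has no zeros in the unit disk. Therefore $f(z)=[\ln(1+e^{-\alpha z})]^\gamma$ extends holomorphically to $\operatorname{Re}z>0$ and is bounded on $\operatorname{Re}z\ge1$. The function $e^{-Tz}(\Lambda_H-e^{-f}\Lambda)$ is bounded on the latter half-plane and vanishes at every positive integer. These zeros violate the Blaschke condition, so it vanishes identically.

It follows that $f'=\Lambda'/\Lambda-\Lambda_H'/\Lambda_H$ extends meromorphically to $\mathbb C$. But as $u\downarrow0$,
$$
|f'(u+i\pi/\alpha)|\sim\gamma u^{-1}\big(\ln(1/u)\big)^{\gamma-1}.
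$$
The modulus of a nonzero meromorphic function must be asymptotic to a constant times an integer power of $u$. This is a contradiction. ∎

For coarse reports, the growth rate can be determined.

**Theorem 4.** *Suppose $\psi:\mathbb Z\to(0,1)$ is nondecreasing and takes finitely many values, at least four. Then $C^{-n}n!\le c_n(\psi)\le C^nn!$ for some constant $C$ and all $n$. Moreover, there are events $E_n$ and a constant $\beta>0$ such that $\mathbb P^n(E_n)\to1$, while $\mathbb Q_S(E_n)\le n^{-\beta n}$ for every rationalization and all large $n$.*

*Proof.* The rule is $K$-bounded for a $K$ that does not depend on $n$, so Theorem 1 and (5) give the upper bound.

Let $\overline\psi$ and $\underline\psi$ be the largest and smallest values of $\psi$. Let $d_-<d_+$ be the smallest and largest integers at which $\psi$ takes neither value. By exchanging the labels of both signals and states if necessary, assume $d_+\ge0$. Set
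$$
R=d_+-d_-,\qquad\gamma=\min\{\overline\psi-\psi(d_+),\ \psi(d_-)-\underline\psi\}>0.
$$
Fix a rationalization. Let $N_\pm$ count the signals $\pm$ in the profile, and write $(N)_a=N(N-1)\cdots(N-a+1)$. Define $M(a,b)=\mathbb E_{\mathbb Q}[(N_+)_a(N_-)_b]$. Summing (1) over histories with $a$ pluses and $b$ minuses gives
$$
\mathbb E_{\mathbb Q}\big[(\overline\psi-\mathbf 1\{x=H\})(N_+)_a(N_-)_b\big]=(\overline\psi-\psi(a-b))M(a,b).\tag{10}
$$
This also holds when $a+b>n$, since both sides are then zero.

Suppose $a-b=d_+$. The right side of (10) vanishes if $a$ is replaced by any larger integer. Combining (10) with the identity
$$
a!\,\mathbf 1\{N=a\}=\sum_{k\ge0}\frac{(-1)^k}{k!}(N)_{a+k}
$$
therefore yields, for $0\le r\le a$,
$$
\gamma M(a,b)\le a!\,\mathbb E_{\mathbb Q}\big[(\overline\psi-\mathbf 1\{x=H\})\mathbf 1\{N_+=a\}(N_-)_b\big]\le r!\,M(a-r,b).
$$
The last step uses $(a)_{a-r}=a!/r!$. Symmetrically, $\gamma M(a,b)\le r!\,M(a,b-r)$ when $a-b=d_-$ and $0\le r\le b$.

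Let $(a_j,b_j)=(d_++jR,\,jR)$. Apply the two inequalities alternately with $r=R$, and finish with $r=d_+$ at $(d_+,0)$. Since $M(0,0)=1$,
$$
M(a_j,b_j)\le\frac{d_+!}{\gamma}\left(\frac{R!}{\gamma}\right)^{2j}.\tag{11}
$$
This bound does not depend on $n$.

Let $p=\min\{\mathbb P(+),\mathbb P(-)\}$. If $\mathbb P^n\le c\,\mathbb Q_S$, then
$$
cM(a,b)\ge\mathbb E_{\mathbb P^n}[(N_+)_a(N_-)_b]\ge(n)_{a+b}\,p^{a+b}.
$$
For $n\ge d_+$, take the largest $j$ with $a_j+b_j\le n$. Then $(n)_{a_j+b_j}\ge n!/(2R)!$, and (11) gives the lower bound on $c_n(\psi)$. The finitely many smaller $n$ are covered by enlarging $C$.

Finally, take $j=\lfloor pn/(2R)\rfloor$ and $E_n=\{N_+\ge a_j,\ N_-\ge b_j\}$. The law of large numbers gives $\mathbb P^n(E_n)\to1$. By Markov's inequality and (11),
$$
\mathbb Q_S(E_n)\le\frac{M(a_j,b_j)}{a_j!\,b_j!}\le n^{-(p-o(1))n}.\qquad∎
$$

**Example 2.** An agent computes the Bayesian posterior $2^d/(1+2^d)$ and reports the nearest whole percentage between 1 and 99. Her reports are monotone in the evidence, independent of its order, and always within one percentage point of the correct answer. Yet any model under which those reports are exactly Bayesian assigns probability at most $n^{-\beta n}$ to an event whose true probability tends to one.

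## 4 Discussion

This section examines which features of the experiment the lower bounds depend on.

### 4.1 Assumptions

*The choice of sources is uninformative.* Equation (1) requires the agent to condition on the revealed signals alone. If she may also draw arbitrary inferences from which sources were selected, the whole history acts as one signal. Molavi's theorem then rationalizes any $K$-bounded rule at cost at most $K$.

*Beliefs are observed exactly.* This assumption, which Molavi also makes, is essential to Corollary 1 and Example 2. An analyst who tolerates errors of one percentage point would accept the agent in Example 2. The lower bound in Theorem 1 needs only the inequalities (3), so it survives small measurement errors with a smaller $\varepsilon$.

*Misspecification is measured by a maximal ratio.* This choice does not drive the factorial bounds. The Kullback–Leibler divergence $D(\mathbb P^n\|\mathbb Q_S)$ lies between $-\ln\mathbb Q_S(\Sigma^n)$ and $\ln c$. Its least value for the parity rule is thus exactly $\ln\Gamma_n$. For $F$-random rules it is $(1+o(1))n\ln n$ in probability. Under the hypotheses of Theorem 4 it is of order $n\ln n$, because it is at least $-\mathbb P^n(E_n)\ln\mathbb Q_S(E_n)-\ln2$.

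### 4.2 Alternative Designs

The analyst may be unable to test every subset. A *design* is a family $\mathcal A$ of subsets of $[n]$ that contains $\emptyset$ and $[n]$. Define $c_{\mathcal A}(\varphi)$ as in Definition 1, but require (1) only for histories whose domain belongs to $\mathcal A$. The *fixed-order design* consists of the sets $\{1,\dots,j\}$ for $0\le j\le n$.

**Theorem 5.** *Let $X=\{H,L\}$ and $K>1$. Under the fixed-order design, the largest cost of a $K$-bounded rule is $K^n$. For $n<N\le2^n$ and $k=\lceil\log_2(N/n)\rceil$,*
$$
(\varepsilon k)^n\le\sup_{\mathcal A,\varphi}c_{\mathcal A}(\varphi)\le(32eKk)^n,
$$
*where the supremum is over designs with at most $N$ sets and $K$-bounded rules.*

*Proof of the upper bounds.* Given weights $w_A$ for $A\in\mathcal A$ with $w_{[n]}=1$, define measures recursively, from larger histories to smaller ones, by
$$
p_h=w_A\varphi_h-\sum_{h'\supsetneq h}\mathbb P(h'|h)p_{h'}.
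$$
Here $A$ is the domain of $h$, and only histories with domain in $\mathcal A$ are used. If all $p_h$ are nonnegative, set $\mathbb Q(\cdot\times\{h\})=\mathbb P(h)p_h/w_\emptyset$ and give other profiles zero mass. This distribution satisfies (1) on the design, so $c_{\mathcal A}(\varphi)\le w_\emptyset$.

For the fixed-order design, take $w_A=K^{n-|A|}$. For incomplete $h$, the sum above is $K^{n-|A|-1}$ times the mean belief after the next signal. Thus $p_h\ge0$, and the cost is at most $K^n$.

For a general design, take $w_A=K\sum_{B\in\mathcal A,\,B\supsetneq A}w_B$ for $A\ne[n]$. Induction and $K$-boundedness give $0\le p_h\le w_A\varphi_h$. Expanding the recursion shows that $w_\emptyset$ is at most $K^n$ times the number of strictly increasing chains in $\mathcal A$ from $\emptyset$ to $[n]$.

It remains to count these chains. There are at most $2^n$ choices for the set of sizes in a chain. Cut $\{0,\dots,n\}$ into at most $2n/k$ intervals, each containing at most $k$ integers. Record the smallest and largest member of the chain with size in each interval. This records $t\le4n/k$ sets of distinct sizes $j_1,\dots,j_t$. If $\mathcal A$ has $N_j$ sets of size $j$, the inequality $y\le e^y$ bounds the number of possible records by
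$$
\prod_iN_{j_i}\le(N/n)^t\exp\Big(\frac nN\sum_iN_{j_i}\Big)\le16^ne^n.
$$
Given the record, each source has at most $k$ possible steps at which to enter the chain. There are thus at most $(32ek)^n$ chains. ∎

*Proof of the lower bounds.* Partition $[n]$ into blocks $B_1,\dots,B_t$. Let $\mathcal A$ consist of the sets $B_1\cup\dots\cup B_{i-1}\cup B$ with $B\subseteq B_i$. Families of this type appear in Koivisto and Parviainen's (2010) work on permutation problems.

Consider any rationalization of the parity rule on $\mathcal A$, and condition on all signals in the first $i-1$ blocks being in $\Sigma$. The resulting law of the state and the signals in $B_i$ rationalizes the parity rule on that block, possibly with the states exchanged. By Theorem 1, all signals in $B_i$ lie in $\Sigma$ with conditional probability at most $1/\Gamma_{|B_i|}$. Hence
$$
c_{\mathcal A}(\varphi)\ge\prod_i\Gamma_{|B_i|}.
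$$
Singleton blocks give $K^n$ for the fixed-order design.

For general $N$, use $\lceil n/k\rceil$ blocks whose sizes are as equal as possible. These sizes lie in $[k/2,k]$, and
$$
|\mathcal A|=1+\sum_i(2^{|B_i|}-1)\le1+n2^{k-1}\le N.
$$
Keeping only the terms with $j\ge m$ in the series for $\Gamma_m$ gives $\Gamma_m\ge(\varepsilon(2m+1))^m$. The product is therefore at least $(\varepsilon k)^n$. ∎

An experiment with $O(n)$ subsets can thus never force unbounded misspecification per signal on a $K$-bounded rule. A suitable experiment with any superlinear number of subsets can.

I have not determined the best constants in Theorems 4 and 5. For counting rules that fail condition C of Theorem 3 and are not covered by Theorem 4, I have proved superexponential growth but not its rate.

## Technical Appendix

**Lemma 1.** *Let $w_h>0$ for all histories and $w_h\ge1$ for complete histories. If every measure $p_h$ in (2) is nonnegative, then $c(\varphi)\le w_\emptyset$.*

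*Proof.* Set $\mathbb Q(D\times\{h\})=\mathbb P(h)p_h(D)/w_\emptyset$. Then
$$
w_\emptyset\,\mathbb Q(D\times[h])=\sum_{h''\supseteq h}\mathbb P(h'')w_{h''}\varphi_{h''}(D)\sum_{h\subseteq h'\subseteq h''}(-1)^{|h''|-|h'|}=\mathbb P(h)w_h\varphi_h(D),
$$
because the inner sum vanishes unless $h''=h$. Taking $h=\emptyset$ shows that $\mathbb Q$ is a probability distribution. The general case gives (1) and $\mathbb Q_S([h])>0$. For complete $h$, it gives $\mathbb P(h)\le w_\emptyset\mathbb Q_S(\{h\})$. ∎

The *distance* between two histories is the number of coordinates at which their profiles in $S^n$ differ. In the next lemma, either $\mathsf E_k=\mathsf E_k^\uparrow$ and $r(h)=n-|h|$, or $\mathsf E_k=\mathsf E_k^\downarrow$ and $r(h)=|h|$.

**Lemma 2.** *Let $X$ be finite. Let $Z_h$, $h\ne\emptyset$, be i.i.d. vectors in $\mathbb R^X$ with a fixed bounded distribution and mean $\bar Z$. Fix an integer $R\ge2$ and $\eta>0$, and let $n_0=\lceil n^{3/4}\rceil$. Call $h$ atypical if $r(h)\ge n_0$ and $\|\mathsf E_1Z(h)-\bar Z\|_\infty>\eta$. With probability tending to one:*

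*(i) $\|\mathsf E_kZ(h)-\bar Z\|_\infty\le\eta$ whenever $r(h)\ge n_0$ and $2\le k\le R$;*

*(ii) every history has at most $\sqrt n$ atypical histories within distance $R+1$.*

*Proof.* For large $n$, none of these averages involves the empty history. The weights in $\mathsf E_kZ(h)$ sum to one, and each is at most $1/\binom{r(h)}k$. Their squares therefore sum to at most $1/\binom{r(h)}k$.

Hoeffding's (1963) inequality states that independent variables $V_i\in[-B,B]$ satisfy
$$
\Pr\Big(\Big|\sum_ia_i(V_i-\mathbb EV_i)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2B^2\sum_ia_i^2}\Big).
$$
For $2\le k\le R$, the failure probability at a given history is thus $\exp(-\Omega(n^{3/2}))$. A union bound over the $|S|^n$ histories proves (i).

For (ii), let $J=\lceil\sqrt n\rceil$, and fix $J$ distinct histories with $r(h)\ge n_0$. Any two of their averages $\mathsf E_1Z(h)$ share at most one term. Delete every shared term from the centered averages $\mathsf E_1(Z-\bar Z)(h)$. Each loses weight at most $J/n_0=o(1)$, and the remaining sums are independent.

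If all $J$ histories are atypical, each remaining sum has norm above $\eta/2$ for large $n$. By Hoeffding's inequality and independence, this has probability $\exp(-\Omega(Jn_0))=\exp(-\Omega(n^{5/4}))$. A ball of radius $R+1$ contains at most $(n|S|)^{R+1}$ histories. The number of ways to choose a ball and $J$ histories in it is therefore at most
$$
|S|^n(n|S|)^{(R+1)J}=e^{O(n)}.
$$
A union bound completes the proof. ∎
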